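# Gaussian Process Bandits with Smooth Priors: The Sharp Time-Uniform Regret Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online maximization of a function drawn from a Gaussian process on $[0,1]^d$ and observed in Gaussian noise of variance $\sigma^2$. We assume that the prior has Hölder continuous second derivatives and full support in $C^2$. This holds for the squared exponential kernel and for Matérn kernels with $\nu>2$. Let $J\le d$ be the dimension of the face that contains the maximizer. We give an algorithm whose regret, with probability at least $1-\delta$, is at most $\sigma\sqrt{2JT\log((\log T)/\delta)}+O(\sigma\sqrt T)$ simultaneously for all $T$ beyond a polynomial in $1/\delta$. No policy can lower the constant $2J$. As a consequence, the smallest attainable value of $\limsup R_T/\sqrt{2T\log\log T}$ is almost surely $\sigma\sqrt J$.

## 1 Introduction

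An experimenter who tunes a system through noisy trials seldom knows when the trials will end. The useful guarantee is then a regret bound that holds at all times, outside one event of small probability.

Srinivas, Krause, Kakade and Seeger [1, 2] gave such a bound for the Upper Confidence Bound algorithm (GP-UCB): $R_T\le\sqrt{8T\beta_T\gamma_T}$. Here $\gamma_T$ is the maximal information gain and $\beta_T$ is polylogarithmic in $T/\delta$. Later work has used the shape of a smooth sample path near its maximum. In one dimension, Scarlett [3] bounded the expected regret, on an event of high prior probability, between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. Iwazaki [4] proved high-probability bounds for GP-UCB of $O(\sqrt T\log T)$ for the squared exponential kernel and $\tilde O(\sqrt T)$ for sufficiently smooth Matérn kernels. Takeno and Iwazaki [5] extended the latter to all $\nu>2$. Zheng [6] obtained expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel, and a further factor $\sqrt{\log T}$ for Matérn kernels with $\nu>2$. Both [4] and [5] leave high-probability lower bounds open.

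For smooth priors of full support on the cube, we show that $8\beta_T\gamma_T$ can be replaced by $(2J+o(1))\sigma^2\log((\log T)/\delta)$, once $T$ exceeds a polynomial in $1/\delta$. We also show that the coefficients of $\log\log T$ and of $\log(1/\delta)$ are both optimal. The bound is attained by a different algorithm from GP-UCB, which places a small experimental design around an optimistic point.

Several ingredients are known. A bonus proportional to the variance arises from reward-biased maximum likelihood [7, 8]. Symmetric perturbations go back to Kiefer and Wolfowitz [9], designs adapted to the Hessian appear in [10], and a prescribed growth of the design's scatter is used in [11]. We also use the method of mixtures [12, 13], and the principle that low regret limits information [3, 14]. The main new step is to bound the regret by the cost of the design plus a weighted average of log-likelihood ratios. This loses no constant factor for not knowing the horizon.

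## 2 Analysis of the Variance Bonus Algorithm

Let $D=[0,1]^d$ and $f\sim GP(0,k)$. In round $t$, a possibly randomized policy chooses $x_t\in D$ from the past observations and sees $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $N(0,\sigma^2)$ variables, independent of $f$. Both $k$ and $\sigma>0$ are known. We write $\Delta(x)=\max f-f(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$. Probabilities refer to the prior, the noise and the policy together.

We call $k$ *regular* if:

- **(K1)** $f\in C^{2,\alpha}(D)$ almost surely, for some $\alpha\in(0,1]$;
- **(K2)** the reproducing kernel Hilbert space $\mathcal H$ of $k$ is dense in $C^2(D)$.

The maximizer $x^*$ is then almost surely unique (Lemma 1). Let $F=\{i:0<x_i^*<1\}$ be its set of free coordinates, and put $J=|F|$. Let $H=-\nabla_F^2f(x^*)$ be the negative Hessian in these coordinates.

The algorithm uses two kinds of experiment.

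A *survey* of resolution $N$ queries each point of $\{0,1/N,\dots,1\}^d$ exactly $N^8$ times and forms the averages $\bar y$. It returns the grid point $z$ of largest average, the set $\hat F=\{i:0<z_i<1\}$, and the matrix
$$\hat H_{il}=-N^2\big[\bar y(z+\tfrac{e_i+e_l}N)-\bar y(z+\tfrac{e_i}N)-\bar y(z+\tfrac{e_l}N)+\bar y(z)\big],\qquad i,l\in\hat F.$$

A *sweep* with center $c$ and radius $h$ queries each of the points $c\pm h\hat H^{-1/2}e_i$, $i\in\hat F$, once. Queries made in sweeps are called *main queries*.

```
Algorithm 2.1: VARIANCE BONUS(D, δ)

Divide all observations by σ
(z, F̂, Ĥ) ← SURVEY(t₀);  j ← |F̂|;  if j = 0, play z forever
Freeze the coordinates outside F̂ at their values in z
Repeat t₀/(2j) times: SWEEP(z, h) with h² = j s̄(t₀)/t₀
for t ← t₀, t₀+2j, t₀+4j, ...
    if t = 2ⁿt₀ with n ≥ 1, take a new Ĥ from SURVEY(⌈t^(1/(4d+36))⌉)
    From the t main queries so far, with mean x̄, compute
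        Ŝ = Σ (xᵢ − x̄)(xᵢ − x̄)ᵀ
        q = Σ (xᵢ − x̄) [ yᵢ + (xᵢ − x̄)ᵀ Ĥ (xᵢ − x̄)/2 ]
    c ← x̄ + (ŜĤ − s(t) I)⁻¹ q
    SWEEP(c, h) with h² = (s̄(t+2j) − s̄(t))/2
```

Figure 1: The algorithm. Here $L_t=\log((\log t)/\delta)$, $s(t)=s_t=\sqrt{2tL_t/j}$ and $\bar s(t)=\bar s_t=s_t+2\sqrt t$. The number $t_0$ is the least multiple of $2\cdot d!$ above $(2/\delta)^{C_0}$, for a large constant $C_0=C_0(k,\sigma,d)$.

Three conventions make the algorithm always defined. If $\hat H$ is undefined or is not a positive definite $j\times j$ matrix, use $I$. If the inverse does not exist, use $c=\bar x$. Project any query outside $D$ onto $D$.

To interpret $c$, fit a quadratic with Hessian $-\hat H$ by least squares, and add $s_t/2$ times the variance of its prediction. The point $c$ is the critical point of this index. The sweeps keep the scatter $\hat S$ just large enough for the index to be concave.

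Our main result is the following bound.

**Theorem 1** *Let $k$ be regular. There are a constant $C=C(k,\sigma,d)$ and a constant $c_d$, depending only on $d$, such that for every $0<\delta<1$ Algorithm 2.1 satisfies*
$$Prob\left(\forall T\ge(2/\delta)^C,\quad R_T\le\sigma\sqrt{2JT\log\frac{\log T}{\delta}}+c_d\,\sigma\sqrt T\right)\ge1-\delta.$$

Since $R_T$ is nondecreasing, earlier times are covered by adding a term polynomial in $1/\delta$. After replacing $J$ by $d$, the kernel affects only the starting time. We have not optimized the exponent $C$, which is large.

The leading constant is the best possible, in $T$ and in $\delta$.

**Theorem 2** *Let $k$ be regular.*

*(a) Every policy satisfies, almost surely,*
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{2T\log\log T}}\ge\sigma\sqrt J.$$

*(b) For every $0<\varepsilon<1$ there is $\delta_0>0$ with the following property. If $\delta<\delta_0$, $T\ge1/\delta$ and $1\le j\le d$, then every policy, even one that knows $T$ and $\delta$, satisfies*
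$$Prob\left(J=j\ \text{ and }\ R_T>(1-\varepsilon)\sigma\sqrt{2jT\log(1/\delta)}\right)>\delta.$$

Together the theorems give a law of the iterated logarithm for optimal regret.

**Corollary 1** *For every regular kernel, there is a policy that attains equality in Theorem 2(a) almost surely.*

We now check regularity for the usual kernels. Suppose that $k$ is stationary with a positive spectral density $p$, and that $\int|\omega|^{4+\eta}p(\omega)\,d\omega<\infty$ for some $\eta>0$. Kolmogorov's criterion, applied to the second derivatives, gives (K1).

For (K2), let a continuous functional $\lambda$ on $C^2(D)$ vanish on $\mathcal H$. Then
$$0=\operatorname{Var}\lambda(f)=\int|\lambda(e^{i\omega\cdot x})|^2p(\omega)\,d\omega.$$
The entire function $\omega\mapsto\lambda(e^{i\omega\cdot x})$ therefore vanishes. Differentiating at $0$ shows that $\lambda$ vanishes on polynomials, so $\lambda=0$. The Hahn–Banach theorem gives (K2).

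Thus the results hold in every dimension for the squared exponential kernel and for Matérn kernels with $\nu>2$. They do not cover $\nu\le2$ or kernels of finite rank.

## 3 Proof of the Upper Bound

We rescale so that $\sigma=1$. Let $M=\|f\|_{C^{2,\alpha}}$. We use three standard facts about Gaussian measures [15]:

- $P(M>u)\le Ce^{-cu^2}$, by Fernique's theorem.
- Under (K2), every nonempty open subset of $C^2(D)$ has positive probability.
- For linearly independent $\psi_0,\dots,\psi_j\in\mathcal H$, we can write $f=g+\sum_i\theta_i\psi_i$, where $(\theta_i)$ is a nondegenerate Gaussian vector independent of $g$.

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/p$ with probability at most $p$.

### 3.1 Locating the maximum

Part (a) of the next lemma is a quantitative form of the tilting argument for uniqueness of a Gaussian maximizer [16]. Related estimates of near-optimal sets appear in [6], which attributes a diameter bound to Ota.

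**Lemma 1** *(a) $P(\operatorname{diam}\{\Delta\le\varepsilon\}\ge\rho)\le C\varepsilon/\rho^2$ for all $\varepsilon,\rho>0$. In particular, $x^*$ is almost surely unique.*

*(b) Let $0<w<1/3$. Outside an event of probability $Cw\log^d(1/w)$, we have $x_i^*\in[w,1-w]$ for $i\in F$, $|\partial_if(x^*)|\ge w$ for $i\notin F$, and $H\succeq wI$.*

*Proof.* (a) Choose $\psi_i\in\mathcal H$ such that $\psi_i(x)-x_i$ has Lipschitz constant at most $1/(2\sqrt d)$. Any two points at distance at least $\rho$ are separated by at least $\rho'=\rho/(2\sqrt d)$ under some $\psi_i$.

Fix $\psi=\psi_i$, write $f=g+\theta\psi$, and condition on $g$. The function $\Phi(b)=\max(g+b\psi)$ is convex, and its right derivative $\Phi'$ lies in $[\min\psi,\max\psi]$. Suppose that $x,y$ are $\varepsilon$-optimal for $g+b\psi$ and that $\psi(x)-\psi(y)\ge\rho'$. With $v=4\varepsilon/\rho'$, convexity gives
$$\Phi'(b+v)\ge\psi(x)-\varepsilon/v,\qquad\Phi'(b-v)\le\psi(y)+\varepsilon/v.$$
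Hence $\Phi'(b+v)-\Phi'(b-v)\ge\rho'/2$. This difference is nonnegative for all $b$, and its integral is at most $2v(\max\psi-\min\psi)$. The set of such $b$ therefore has length at most $C\varepsilon/\rho^2$. Since $\theta$ has bounded density, summing over $i$ proves (a).

(b) If $\lambda_{\min}(H)<w$, then $\operatorname{diam}\{\Delta\le w\rho^2\}\ge\rho$ for all small $\rho$. By (a) and Fatou's lemma, this has probability at most $Cw$.

By (K2) and compactness, the covariance of $\nabla f(x)$ is uniformly nondegenerate. So any $n$ given partial derivatives at a given point all lie in $[-u,u]$ with probability at most $Cu^n$.

Outside probability $Cw$ we have $M\le\log(1/w)$. Round $x^*$ to a point $y$ of the grid with mesh $1/\lceil1/w\rceil$. Then $y$ lies on the same closed face, and $|\partial_lf(y)|\le u:=Cw\log(1/w)$ for $l\in F$. Now fix the face, of dimension $j$.

- If a free coordinate of $x^*$ is outside $[w,1-w]$, then $y$ is one of $O(w^{1-j})$ points. This has probability $O(w^{1-j}u^j)$.
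- If $|\partial_if(x^*)|<w$ for some $i\notin F$, then $j+1\le d$ derivatives lie in $[-u,u]$ at one of $O(w^{-j})$ points. This has probability $O(w^{-j}u^{j+1})$.

Summing over faces proves (b). ∎

**Lemma 2** *For large $N$, a survey makes at most $N^{d+9}$ queries. With probability at least $1-CN^{-1/5}$, the point $z$ lies in the same open face as $x^*$, $|z-x^*|\le N^{-1/2}$, and $\|\hat H-H\|\le N^{-\alpha/3}$.*

*Proof.* The count is immediate. With the stated probability, all averages have error at most $N^{-3}$, $M\le\log N$, $\operatorname{diam}\{\Delta\le N^{-3/2}\}<N^{-1/2}$, and the conclusions of Lemma 1(b) hold with $w=N^{-1/4}$.

Rounding $x^*$ to the grid loses at most $CM/N^2$, because $\nabla_Ff(x^*)=0$. Thus $\Delta(z)\le N^{-3/2}$ and $|z-x^*|\le N^{-1/2}$. In particular $z_i\in[w/2,1-w/2]$ for $i\in F$.

If $z_i\ne x_i^*$ for some $i\notin F$, then replacing $z_i$ by $x_i^*$ gains at least $w/(2N)>N^{-3/2}$, which is impossible. So the faces agree. Finally, each second difference of $f$ is an average of the corresponding derivative within distance $2/N$ of $z$. Each entry of $\hat H-H$ is therefore $O(N^{-1}+MN^{-\alpha/2})$. ∎

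Put $a=\alpha/(24d+216)$. Consider the event that every survey succeeds as in Lemma 2, that $M\le\log t_0$, and that the conclusions of Lemma 1(b) hold with $w=t_0^{-a}$. The survey resolutions grow geometrically, so this event fails with probability at most $Ct_0^{-c}$. That is at most $\delta/4$ when $C_0$ is large.

The surveys are nonadaptive, and their noise is independent of the noise in the main queries. We condition on $f$ and all survey noise, and assume the event above. If $J=0$, then $z=x^*$ and the total regret is at most $t_0^{d+10}$, which suffices. So let $j=J\ge1$.

### 3.2 Keeping the queries close

From now on, $t$ counts main queries. Put $m=2j$ and $t'=t+m$. Sums over $t$ run over $t_0,t_0+m,\dots$.

In the rest of Section 3, $C$ depends only on $d$, and $\tilde O$ hides a factor $C(\log t)^C$. We take $C_0$ large enough to absorb all other constants. In particular, $1\le L_t\le\log t$ for $t\ge t_0$.

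Use the coordinates $\xi=H^{1/2}(x-x^*)_F$. Let $G=H^{-1/2}\hat HH^{-1/2}$ for the current $\hat H$, and put $\rho(u)=u^{-1/4}\log^2u$. At main time $i$, with $u=i\vee t_0$, Lemma 2 gives
$$\|G-I\|\le2u^{-a}.\tag{1}$$
If $|\xi|\le\rho(u)$, the corresponding point lies in the face of $x^*$. Taylor's theorem bounds the remainder there by $CMt_0^{3a/2}|\xi|^{2+\alpha}$, so
$$\big|\Delta(x)-\tfrac12|\xi|^2\big|\le u^{-1/2-a}.\tag{2}$$

Let $\bar\xi_t$ be the mean of $\xi_1,\dots,\xi_t$, and define
$$S_t=\sum_{i\le t}(\xi_i-\bar\xi_t)(\xi_i-\bar\xi_t)^T,\qquad Z_t=\sum_{i\le t}(\xi_i-\bar\xi_t)\epsilon_i,\qquad\ell_t(\theta)=\theta\cdot Z_t-\tfrac12\theta^TS_t\theta.$$

Adding a constant to all main observations leaves $q$ unchanged. The queries are therefore predictable for the filtration $\mathcal N_i$ generated by $\epsilon_2-\epsilon_1,\dots,\epsilon_i-\epsilon_1$. With $v_i=\sqrt{(i-1)/i}\,(\xi_i-\bar\xi_{i-1})$, we have
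$$S_i-S_{i-1}=v_iv_i^T,\qquad Z_i-Z_{i-1}=v_i\sqrt{\tfrac{i-1}i}\,(\epsilon_i-\bar\epsilon_{i-1}).$$
The scalar multiplying $v_i$ is standard normal and independent of $\mathcal N_{i-1}$. A whole sweep is chosen in advance, so given $\mathcal N_t$,
$$\zeta_t:=Z_{t'}-Z_t\sim N(0,\Sigma_t),\qquad\Sigma_t:=S_{t'}-S_t.\tag{3}$$
Hence $e^{\ell_t(\theta)}$ is a martingale for each $\theta$. So is its mixture over $\theta\sim N(0,I/r)$, which equals
$$W_t(r)=\det(I+S_t/r)^{-1/2}\exp\big(\tfrac12Z_t^T(S_t+rI)^{-1}Z_t\big).\tag{4}$$

Let $c_t$ be the center chosen at time $t$, in the coordinates $\xi$. Define
$$\hat\theta_t=(S_t-s_tI)^{-1}(Z_t-s_t\bar\xi_t),$$
with $\hat\theta_t=0$ if $S_t-s_tI$ is not positive definite.

**Lemma 3** *With probability at least $1-1/t_0$, we have $|\xi_i|\le\rho(i\vee t_0)$ for all $i$, no query needs projection, and at every sweep boundary $t\ge t_0$,*
$$S_t\succeq(s_t+\sqrt t)I,\qquad|Z_t|=\tilde O(t^{1/4}),\qquad|\hat\theta_t|=\tilde O(t^{-1/4}),\qquad|c_t-\hat\theta_t|=\tilde O(t^{-1/4-a}).$$

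*Proof.* By Ville's inequality we may assume $\sup_tW_t(1)\le t_0$. The first $t_0$ queries satisfy the claimed bound, by Lemma 2 and the choice of $h$. Suppose that the first $t$ do. Then $|\bar\xi_t|=\tilde O(t^{-1/4})$ and $\|S_t\|=\tilde O(\sqrt t)$.

A sweep has scatter $2h^2G^{-1}$ about its center, and $S_t$ dominates the sum of these matrices. The numbers $2h^2$ sum to $\bar s_t$. By (1),
$$S_t\succeq\big(\bar s_t-\tilde O(t^{1/2-a})\big)I\succeq(s_t+\sqrt t)I.$$
Now (4) gives $Z_t^TS_t^{-1}Z_t\le C\log t$. Consequently $|Z_t|=\tilde O(t^{1/4})$ and $|S_t^{-1}Z_t|\le Ct^{-1/4}\sqrt{\log t}$.

Substituting $y_i=\max f-\Delta(x_i)+\epsilon_i$ in the algorithm gives
$$c_t-\bar\xi_t=(S_tG-s_tI)^{-1}(Z_t-S_t\bar\xi_t+b_t),$$
where
$$b_t=\sum_{i\le t}(\xi_i-\bar\xi_t)\Big[\tfrac12|\xi_i|^2-\Delta(x_i)+\tfrac12(\xi_i-\bar\xi_t)^T(G-I)(\xi_i-\bar\xi_t)\Big].$$
By (1) and (2), $|b_t|=\tilde O(t^{1/4-a})$ and $\|S_tG-S_t\|=\tilde O(t^{1/2-a})$. The inverse thus exists, and differs from $(S_t-s_tI)^{-1}$ by $\tilde O(t^{-1/2-a})$. Taking $G=I$ and $b_t=0$ would give exactly $\hat\theta_t-\bar\xi_t$. This proves the bound on $c_t-\hat\theta_t$.

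Next, $\hat\theta_t-\bar\xi_t=A_t(S_t^{-1}Z_t-\bar\xi_t)$, where $A_t=(S_t-s_tI)^{-1}S_t$ is symmetric and $I\preceq A_t\preceq C\sqrt{\log t}\,I$. We have $t'\bar\xi_{t'}=t\bar\xi_t+mc_t$ and $\|t'I-mA_t\|\le t$. Therefore
$$t'|\bar\xi_{t'}|\le t|\bar\xi_t|+Ct^{-1/4}\log t$$
for each unprojected sweep. Sum this over the earlier sweeps, starting from $|\bar\xi_{t_0}|\le t_0^{-1/4}$. We obtain $|\bar\xi_t|\le Ct^{-1/4}\log t$, and hence $|\hat\theta_t|,|c_t|\le Ct^{-1/4}\log^{3/2}t$.

Since $h^2\le C\sqrt{L_t/t}$, the points of the next sweep have norm at most $\rho(t')$. They lie in $D$, which completes the induction. ∎

### 3.3 Bounding the regret

Let $\Lambda_t=t/s_t=\sqrt{jt/(2L_t)}$. It is increasing, and $\Lambda_{t'}-\Lambda_t\le Ct^{-1/2}$. Define
$$V_t(\theta)=\tfrac12\sum_{i\le t}|\xi_i-\theta|^2+\Lambda_t\ell_t(\theta).$$
The first term is the regret that the queries would incur on a quadratic with its peak at $\theta$. On the event of Lemma 3, $V_t$ is strictly concave, with Hessian $-\Lambda_t(S_t-s_tI)$ and maximizer $\hat\theta_t$. Write $V_t^*=V_t(\hat\theta_t)$.

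Let $T\ge t_0^2$ be a multiple of $m$. We will bound $V_T(0)=\frac12\sum_{i\le T}|\xi_i|^2$ by bounding $V_T^*$. Put $B=2V_T(0)/s_T$. Then $B\ge1$, and $\|S_t\|\le Bs_T$ for $t\le T$.

**Step 1: one sweep.** For every $\theta$,
$$V_{t'}(\theta)-V_t(\theta)=\tfrac12\sum_{t<i\le t'}|\xi_i-\theta|^2+(\Lambda_{t'}-\Lambda_t)\ell_t(\theta)+\Lambda_{t'}(\ell_{t'}-\ell_t)(\theta).$$
At $\theta=\hat\theta_t$, the first term equals
$$h^2\operatorname{tr}G^{-1}+j|c_t-\hat\theta_t|^2=\tfrac j2(\bar s_{t'}-\bar s_t)+\tilde O(t^{-1/2-a}).$$
Differentiate the identity, and use Lemma 3 with $\|\Sigma_t\|=\tilde O(t^{-1/2})$. This gives $\nabla V_{t'}(\hat\theta_t)=\Lambda_{t'}\zeta_t+\tilde O(t^{-1/4})$.

Also $(S_{t'}-s_{t'}I)^{-1}\preceq(1+s_{t'}/\sqrt{t'})S_{t'}^{-1}$, and $\Lambda_{t'}(1+s_{t'}/\sqrt{t'})\le C\sqrt{t'}$. Maximizing the quadratic $V_{t'}$ therefore gains
$$V_{t'}^*-V_{t'}(\hat\theta_t)\le CQ_t+\tilde O(t^{-3/2}),\qquad Q_t:=\sqrt{t'}\,\zeta_t^TS_{t'}^{-1}\zeta_t.$$

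Define
$$P_u=\sum_{t_0\le t<u}(\ell_{t'}-\ell_t)(\hat\theta_t),\qquad w_{t_0}=\Lambda_{t_0+m},\qquad w_t=\Lambda_{t'}-\Lambda_t\quad(t>t_0).$$
Thus $\sum_{t<T}w_t=\Lambda_T$. By Lemma 3, $V_{t_0}^*\le t_0+\Lambda_{t_0}\ell_{t_0}(\hat\theta_{t_0})$. Summing over sweeps, and summing by parts in the terms containing $P$, we get
$$V_T(0)\le\tfrac j2s_T+\sum_{t<T}w_t\big[\ell_t(\hat\theta_t)+P_T-P_t\big]+C\sum_{t<T}Q_t+C\sqrt T.\tag{5}$$

**Step 2: the quadratic terms.** By (3), $Q_t$ is conditionally a nonnegative combination of independent $\chi_1^2$ variables, with mean $\mu_t=\sqrt{t'}\operatorname{tr}(S_{t'}^{-1}\Sigma_t)$. If $\mu_t\le1/4$, then $E[e^{Q_t}\mid\mathcal N_t]\le e^{2\mu_t}$.

Apply Ville's inequality to $\exp\sum(Q_t-2\mu_t)$, including only those sweeps for which $S_{t'}$ is invertible and $\mu_t\le1/4$. These conditions are predictable. On the event of Lemma 3 they always hold, since $\mu_t=\tilde O(t^{-1/2})$. Outside a further probability $1/t_0$, we thus have for all $T$
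$$\sum_{t<T}Q_t\le2\sum_{t<T}\mu_t+\log t_0.$$

Put $g_t=\log\det S_t$. Then $\mu_t\le\sqrt{t'}(g_{t'}-g_t)$, and $g_T-g_t\le j\log(Bs_T/s_t)\le j\log(BT/t)$. Summation by parts gives
$$\sum_{t<T}\mu_t\le j\int_0^T\log(2BT/u)\,d\sqrt u.$$
Hence
$$\sum_{t<T}Q_t\le C\sqrt T(1+\log B).\tag{6}$$

**Step 3: the likelihood terms.** Fix $n\ge1$. Put $\tau=2^nt_0$, $\eta=L_\tau^{-1/2}$ and $\kappa=1/(1+\eta)$. For each $t$, the process
$$E_u^{(t)}=W_{u\wedge t}(\eta s_t)\exp\big(\kappa(P_u-P_{u\wedge t})\big),\qquad u=0,m,2m,\dots,$$
is a nonnegative supermartingale starting at $1$. Before time $t$ this follows from (4). Afterwards it follows from (3) and $\kappa\le1$. The same is then true of $\sum_{t<\tau}(w_t/\Lambda_\tau)E_u^{(t)}$.

Let $\delta_n=c\delta/(n\log^2(n+1))$, with an absolute constant $c$ chosen so that $\sum_n\delta_n\le\delta/4$. Outside probability $\delta/4$, the $n$th mixture stays below $1/\delta_n$, for every $n$.

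Choose $n$ with $\tau/2<T\le\tau$. Then $\Lambda_\tau\le2\Lambda_T$ and $n\le3\log T$. Jensen's inequality gives
$$\sum_{t<T}\frac{w_t}{\Lambda_T}\log E_T^{(t)}\le\log\frac2{\delta_n}\le L_T+C(1+\log L_T).$$

Since $S_t\succeq s_tI$, we have $(S_t+\eta s_tI)^{-1}\succeq\kappa S_t^{-1}$. Also $\max_\theta\ell_t(\theta)=\frac12Z_t^TS_t^{-1}Z_t$. So (4) yields
$$\kappa\big[\ell_t(\hat\theta_t)+P_T-P_t\big]\le\log E_T^{(t)}+\frac j2\log\Big(1+\frac{Bs_T}{\eta s_t}\Big).$$
To average the last term, note that $s_T/s_t\le L_T\Lambda_T/\Lambda_t$. Because $\Lambda_{t'}\le2\Lambda_t$,
$$\sum_{t<T}\frac{w_t}{\Lambda_T}\log\frac{\Lambda_T}{\Lambda_t}\le\int_0^1\log(2/v)\,dv.$$
Finally, $L_T\le L_\tau\le L_T+1$. Combining these estimates,
$$\sum_{t<T}w_t\big[\ell_t(\hat\theta_t)+P_T-P_t\big]\le\Lambda_T\big(L_T+C\sqrt{L_T}+C\log B\big).\tag{7}$$

**Step 4: conclusion.** The choice of $s_T$ makes both $js_T/2$ and $\Lambda_TL_T$ equal to $\sqrt{jTL_T/2}$. By (5)–(7),
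$$V_T(0)\le\sqrt{2jTL_T}+C\sqrt T(1+\log B).$$
Dividing by $s_T$ gives $B\le C+C\log B$, so $B\le C$. By (2), the first $T$ main queries have regret at most $\sqrt{2jTL_T}+C\sqrt T$.

The surveys made up to that time cost at most $2M(t_0^{d+9}+CT^{1/4})$. This is at most $C\sqrt T$ for $T\ge t_0^{2d+20}$. Now let $T$ count all rounds. The first $T$ rounds are among the first $m\lceil T/m\rceil$ main queries and the surveys preceding them, so the same bound holds with a larger $C$.

The total failure probability is at most $\delta/2+2/t_0\le\delta$, and $t_0^{2d+20}$ is at most a fixed power of $2/\delta$. This proves Theorem 1. ∎

## 4 Proof of Optimality

Again let $\sigma=1$. Call $f\in C^2(D)$ *nondegenerate* if it has a unique maximizer $x_f$, its partial derivatives there in the non-free coordinates are nonzero, and its matrix $H$ is positive definite. By Lemma 1, the sample path is almost surely nondegenerate.

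We first choose perturbations in $\mathcal H$ for which information anywhere in $D$ must be paid for with regret.

**Lemma 4** *Let $f_0$ be nondegenerate with $j\ge1$ free coordinates, and let $0<\kappa<1$. There are an open ball $U\subset C^2(D)$ about $f_0$ and linearly independent $\psi_0,\dots,\psi_j\in\mathcal H$ with $\kappa\le\psi_0^2\le1$, such that $\phi=(\psi_1,\dots,\psi_j)/\psi_0$ has the following properties.*

*(i) Every $f\in U$ is nondegenerate with $j$ free coordinates, and $f\mapsto x_f$ is Lipschitz on $U$.*

*(ii) $\Delta_f(x)\ge\frac\kappa2|\phi(x)-\phi(x_f)|^2$ for all $f\in U$ and $x\in D$.*

*(iii) Suppose that $f,f'\in U$ and $f'-f=\psi_0\,b\cdot(\phi-v)$, where $b\in\mathbb R^j$ and $v\in\operatorname{conv}\phi(D)$. Then $|\phi(x_{f'})-\phi(x_f)|^2\ge\kappa|b|^2$.*

*Proof.* Let $x_0,F,H$ belong to $f_0$, put $A=H^{1/2}$, and fix a small $\eta>0$. There are a box $Q$ about $x_0$ in $D$ and a number $\gamma>0$ such that, for all $f$ near $f_0$:

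- $(1-\eta)H\preceq-\nabla_F^2f\preceq(1+\eta)H$ on $Q$;
- the inward derivatives in the coordinates outside $F$ are at most $-\gamma$ on $Q$;
- $\Delta_f\ge\gamma$ outside $Q$.

The maximizer $x_f$ is then unique, tends to $x_0$ as $f\to f_0$, and lies in the same open face when $f$ is close enough. Moving a point first onto that face and then to $x_f$ shows that, on $Q$,
$$\Delta_f(x)\ge\tfrac{1-\eta}2|A(x-x_f)_F|^2+\gamma|(x-x_f)_{F^c}|.\tag{8}$$
The first-order conditions for two such functions give
$$\bar H(x_{f'}-x_f)_F=\nabla_F(f'-f)(x_{f'}),\tag{9}$$
where $\bar H$ is the average of $-\nabla_F^2f$ between their maximizers. This proves (i).

Let $\phi^0(x)=r\tanh(A(x-x_0)_F/r)$, applied to each component, with $r=\sqrt{\gamma/(16j)}$. Then
$$|\phi^0(x)-\phi^0(x')|\le\min\big\{|A(x-x')_F|,\ \sqrt\gamma/2\big\}.$$
By (K2), we can take $\psi_0$ arbitrarily close to $1$ in $C^2$, with $\kappa\le\psi_0^2\le1$, and $(\psi_1,\dots,\psi_j)$ arbitrarily close to $\phi^0$. These functions are then linearly independent, and $\phi-\phi^0$ has an arbitrarily small Lipschitz constant $\eta'$.

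Property (ii) holds outside $Q$ for small $\eta'$. On $Q$, (8) implies $|x-x_f|^2\le C\Delta_f(x)$, so
$$|\phi(x)-\phi(x_f)|\le\Big(\sqrt{2/(1-\eta)}+C\eta'\Big)\sqrt{\Delta_f(x)}.$$
This gives (ii) for small $\eta$ and $\eta'$.

Finally, take the approximations close enough and $U$ small enough. The Jacobians of $\phi$ and of $\psi_0(\phi-v)$ in the free coordinates are then arbitrarily close to $A$ between $x_f$ and $x_{f'}$, uniformly in $v$. By (9),
$$|\phi(x_{f'})-\phi(x_f)|\ge(1-\eta)|A(x_{f'}-x_f)_F|\ge\frac{(1-\eta)^2}{1+\eta}|b|.$$
For small $\eta$, this is (iii). ∎

Fix the objects of Lemma 4. Constants below may depend on them and on the prior, but not on $T$ or the policy. Write $f=g+\sum_{i=0}^j\theta_i\psi_i$, with $\Theta=(\theta_0,\dots,\theta_j)$ independent of $g$. Let $\mathcal G$ be generated by:

- $g$ and the policy's random seed;
- the first $T$ rounds;
- auxiliary observations of $\Theta$ in independent Gaussian noise, of total precision at most $2\sqrt T\,I$.

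The auxiliary observations serve only the proof. Define the $\mathcal G$-measurable quantities
$$p_t=\psi_0(x_t)^2,\qquad v=\frac{\sum_{t\le T}p_t\phi(x_t)}{\sum_{t\le T}p_t},\qquad S=\sum_{t\le T}p_t(\phi(x_t)-v)(\phi(x_t)-v)^T,$$
$$\Gamma(x)=\tfrac\kappa2\big(\operatorname{tr}S+\kappa T|\phi(x)-v|^2\big).$$
Since $\kappa\le p_t\le1$, Lemma 4(ii) gives
$$R_T\ge\Gamma(x_f)\quad\text{when }f\in U.\tag{10}$$

**Lemma 5** *There is $L_0$ such that, for all $L\ge L_0$, all $T$ and all policies,*
$$P\Big(f\notin U\ \text{ or }\ \Gamma(x_f)>\kappa^3\sqrt{2jTL}\ \Big|\ \mathcal G\Big)\ge e^{-\kappa L}.$$

*Proof.* Each query is a function of the seed and the past observations, so $\Theta$ is Gaussian given $\mathcal G$. Put $\theta=(\theta_1,\dots,\theta_j)$, and condition also on $u=\theta_0+\theta\cdot v$. Then
$$f=g+u\psi_0+\psi_0\,\theta\cdot(\phi-v),$$
and $\theta$ is Gaussian with a precision matrix $\Pi$. The queries contribute exactly $S$ to $\Pi$. Since $v$ is bounded, $\operatorname{tr}\Pi\le\operatorname{tr}S+C\sqrt T$.

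Let $r=\kappa^3\sqrt{2jTL}$. Consider the set of $\theta$ for which $f\in U$ and $\Gamma(x_f)\le r$, and suppose that it is nonempty. On this set,
$$|\phi(x_f)-v|^2\le\varrho^2:=\frac{2r/\kappa-\operatorname{tr}S}{\kappa T}.$$
By Lemma 4(iii), the set has diameter at most $2\varrho/\sqrt\kappa$. By the isodiametric inequality, its volume is at most that of a ball of radius $\varrho/\sqrt\kappa$.

Standardizing $\theta$ multiplies volumes by $(\det\Pi)^{1/2}\le(\operatorname{tr}\Pi/j)^{j/2}$. Among sets of a given volume, the centered ball has the largest standard Gaussian measure. Our set therefore has probability at most $P(\chi_j^2\le\varrho^2\operatorname{tr}\Pi/(j\kappa))$.

By the inequality of arithmetic and geometric means,
$$\frac{\varrho^2\operatorname{tr}\Pi}{j\kappa}\le\frac{(2r/\kappa-\operatorname{tr}S)(\operatorname{tr}S+C\sqrt T)}{j\kappa^2T}\le\frac{(r+C\sqrt T)^2}{j\kappa^4T}\le2(\kappa\sqrt L+C)^2.$$
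A $\chi_j^2$ variable exceeds the last quantity with probability $e^{-(\kappa^2+o(1))L}$. This is at least $e^{-\kappa L}$ for large $L$. ∎

**Proof of Theorem 2(b).** Choose a nondegenerate $f_0$ with $j$ free coordinates, and $\kappa$ with $\kappa^3>1-\varepsilon$. Use one auxiliary observation $\tilde\Theta=\Theta+T^{-1/4}\zeta$, with $\zeta$ standard normal. Put $\tilde f=g+\sum_i\tilde\theta_i\psi_i$.

Let $A\in\mathcal G$ be the event that $\tilde f$ lies in the ball about $f_0$ with half the radius of $U$. By full support, $P(A)\ge p>0$ for all large $T$. Also $P(A,\ f\notin U)\le Ce^{-c\sqrt T}$. Lemma 5 with $L=\log(1/\delta)$, together with (10), gives
$$P\big(f\in U,\ R_T>\kappa^3\sqrt{2jTL}\big)\ge p\delta^\kappa-Ce^{-c\sqrt T}.$$
For $T\ge1/\delta$ and small $\delta$, this exceeds $\delta$. ∎

**Proof of Theorem 2(a).** We use Lévy's extension of the Borel–Cantelli lemma. It states that, for a filtration $(\mathcal G_n)$ and events $A_n\in\mathcal G_{n+1}$, infinitely many $A_n$ occur almost surely on $\{\sum_nP(A_n\mid\mathcal G_n)=\infty\}$.

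Let $T_n=(n!)^8$, so that $\log\log T_n\sim\log n$. Take auxiliary observations $\tilde\Theta_n=\Theta+T_n^{-1/4}\zeta_n$ with independent standard normal $\zeta_n$, and let $\tilde f_n$ be the corresponding functions. The first $n$ have total precision at most $2\sqrt{T_n}\,I$. Let $\mathcal G_n$ and $\Gamma_n$ be formed from these observations and the first $T_n$ rounds. Put $r_n=\kappa^3\sqrt{2jT_n\log n}$.

The events $E_n=\{\|\tilde f_{n+1}-f\|_{C^2}>T_n^{-1/4}\}$ have summable probabilities. By Lemma 4(i), the map $f\mapsto\sqrt{\Gamma_n(x_f)}$ is $K\sqrt{T_n}$-Lipschitz on $U$, for some constant $K$. Define
$$A_n=\big\{\operatorname{dist}(\tilde f_{n+1},U^c)\le T_n^{-1/4}\big\}\cup\Big\{\tilde f_{n+1}\in U,\ \sqrt{\Gamma_n(x_{\tilde f_{n+1}})}>\sqrt{r_n}-KT_n^{1/4}\Big\}.$$
Then $A_n\in\mathcal G_{n+1}$. The event of Lemma 5 with $L=\log n$ is contained in $A_n\cup E_n$. For large $n$, it follows that
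$$P(A_n\mid\mathcal G_n)\ge n^{-\kappa}-P(E_n\mid\mathcal G_n).$$
The sum of the right side diverges almost surely, so infinitely many $A_n$ occur.

On $\{f\in U\}$, both $E_n$ and the first alternative in $A_n$ almost surely occur only finitely often. By (10), we then have $\sqrt{R_{T_n}}\ge\sqrt{r_n}-2KT_n^{1/4}$ infinitely often. Thus the upper limit in (a) is at least $\kappa^3\sqrt j$, almost surely on $\{f\in U\}$.

Since $C^2(D)$ is separable, countably many such balls cover all nondegenerate functions with $J\ge1$. Let $\kappa\uparrow1$ along a sequence. The case $J=0$ is trivial. ∎

**Proof of Corollary 1.** Reserve the rounds $1^4,2^4,\dots$ for querying every point of a countable dense set infinitely often. These rounds cost $O(MT^{1/4})$ by time $T$. They also make $f$ almost surely a function of the infinite history.

In the other rounds, run policies $\pi_1,\pi_2,\dots$ in succession. Here $\pi_i$ is a fresh copy of Algorithm 2.1 with $\delta=2^{-i}$, using only its own observations and its own clock. Let $B_{i,t}$ be the event that, by round $t$, $\pi_i$ has started and has violated its bound in Theorem 1. Pass to $\pi_{i+1}$ as soon as the posterior probability of $B_{i,t}$ exceeds $1/2$.

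We may draw a separate noise sequence for each $\pi_i$ in advance. Theorem 1 then gives $P(\bigcup_tB_{i,t})\le2^{-i}$. Conditioning at the time of switching shows that $\pi_i$ is abandoned with probability at most $2^{1-i}$. Almost surely, therefore, some $\pi_i$ runs forever.

For each $t_1$, the event $B_{i,t_1}$ is determined by the infinite history. On this event its posterior probability tends to $1$, by martingale convergence. Since $B_{i,t}\supseteq B_{i,t_1}$ for $t\ge t_1$, a policy that violates its bound is almost surely abandoned.

The final policy thus obeys its bound forever, and the earlier ones contribute finite regret. Hence $\limsup R_T/\sqrt{2T\log\log T}\le\sigma\sqrt J$ almost surely, and Theorem 2(a) gives equality. ∎

## References

[1] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process bandits: An experimental design approach. Workshop paper.

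[2] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

[3] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. In *ICML*, 2018.

[4] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. In *NeurIPS*, 2025. arXiv:2506.01393.

[5] S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[6] Y. Zheng. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

[7] P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 27, 1982.

[8] Y.-H. Hung, P.-C. Hsieh, X. Liu, and P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. In *AAAI*, 2021.

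[9] J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, 23:462–466, 1952.

[10] Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. arXiv:2306.12383, 2023.

[11] A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60, 2014.

[12] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[14] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62, 2014.

[15] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

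[16] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18, 1990.
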